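\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{A First-order Method with the Optimal Number of\\ Event-driven Objective Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In some optimization problems, objective values cost far more than gradients, yet they are needed to guarantee descent. For such problems, Varner and Patel proposed evaluating the objective only at triggering events. Their convergence theorem has a case in which the gradients are not shown to vanish, and their method needs on the order of $\epsilon^{-2}$ objective values in the worst case to reach gradient norm $\epsilon$. We give an event-driven method whose outer iterates decrease the objective and drive the gradient to zero on every continuously differentiable function that is bounded below. We also determine how many objective values are necessary. Suppose the local Lipschitz constant $L$ and the optimality gap $\Delta$ exceed initial guesses by unknown factors $\kappa$ and $D$. Given $\lambda\ge80$ and a tolerance $\epsilon$, our method finds an $\epsilon$-stationary point no worse than the starting point using at most $\lambda L\Delta/\epsilon^2$ gradients and
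\[
O\left(1+\frac{\log D}{\lambda}+\frac{\log\kappa}{\log(2\lambda+\log\kappa/\log 2D)}\right)
\]
objective values. We prove a matching lower bound, in all three parameters, for every deterministic method in high dimension.

\medskip\noindent\textbf{Keywords:} event-driven evaluations, local Lipschitz smoothness, evaluation complexity, lower bounds. \quad\textbf{MSC:} 90C30, 90C60, 65K05.
\end{abstract}

\section{Introduction}\label{sec:intro}

An objective $F$ that is defined through integrals, as in quasi-likelihood estimation \cite{wed}, may require quadrature even though its gradient $\dot F$ has a closed form. Objective-function-free optimization (OFFO) methods avoid this cost, and reach $\norm{\dot F}\le\epsilon$ in $O(\epsilon^{-2})$ steps when $\dot F$ is globally Lipschitz \cite{gjt,mt}. However, when $\dot F$ is only locally Lipschitz, many OFFO methods can send the objective to infinity \cite{pb,vp}.

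Varner and Patel \cite{vp}, following their framework in \cite{vp23}, prevent this by checking a descent condition whenever a triggering event occurs. For $F$ bounded below with locally Lipschitz gradient, their main theorem \cite[Theorem 2]{vp} gives three alternatives. A stationary point is reached; or the gradients at the outer iterates tend to zero; or, along a subsequence, the squared gradient norms divided by local Lipschitz constants are summable. The last alternative says little when these constants grow, and the accompanying rate \cite[Theorem 3]{vp} assumes a bounded level set. Moreover, the method evaluates $F$ at least once every $100$ steps, so it saves only a constant factor over evaluating $F$ at every step.

Table \ref{tab} summarizes the costs. The benchmark is $K=L\Delta/\epsilon^2$, where $L$ is a Lipschitz constant of $\dot F$ and $\Delta$ bounds the initial optimality gap. In high dimension, every deterministic method needs $\Omega(K)$ queries in the worst case, even if each query returns both $F$ and $\dot F$ \cite[Theorem 1]{cdhs}.

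\begin{table}[ht]
\centering\small
\caption{Worst-case cost of reaching $\norm{\dot F}\le\epsilon$ without knowing $L$ or $\Delta$. The last column says whether the output is guaranteed to be no worse than the starting point. The function $\Phi_\lambda$ is defined in \eqref{eq:Phi}.}\label{tab}
\medskip
\begin{tabular}{lccc}\toprule
Method & Gradients & Objective values & Descent\\\midrule
Warm-started backtracking \cite{armijo} & $O(K)$ & $\Theta(K)$ & Yes\\
OFFO \cite{gjt,mt} & $O(\epsilon^{-2})$ & $0$ & No\\
Event-driven \cite{vp} & $O(\epsilon^{-2})$ & $\Omega(K)$ & Yes\\\midrule
Algorithm \ref{alg:inner} & $\le\lambda K$ & $O(\Phi_\lambda)$ & Yes\\
Any deterministic method & $\le\lambda K$ & $\Omega(\Phi_\lambda)$ & Required\\\bottomrule
\end{tabular}
\end{table}

This leads to our question: how many objective values does a method need if it must guarantee descent and remain efficient in gradients? We answer it up to absolute constants, with three results.
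\begin{enumerate}
\item \emph{Convergence.} We give an event-driven method for which only the first two alternatives above occur. It needs neither bounded iterates nor local Lipschitz continuity (Theorem \ref{thm:global}).
\item \emph{Complexity.} For a given tolerance, the method uses at most $\lambda K$ gradients and $O(\Phi_\lambda)$ objective values, where $L$ is measured on an explicit compact set (Theorem \ref{thm:upper}). If $\dot F$ is globally Lipschitz, the bound on objective values does not depend on $\epsilon$.
\item \emph{Optimality.} Every deterministic method with the same guarantees needs $\Omega(\Phi_\lambda)$ objective values (Theorem \ref{thm:lower}).
\end{enumerate}

Several ingredients are known. Postponing a descent test goes back to watchdog and stabilization techniques \cite{watchdog,gll}. Guessing and checking unknown constants, and running copies of a method over a geometric grid, are standard devices; see, for example, \cite{loz,rg}. Our test has the form of the strong descent condition of \cite{ama}. In the lower bound, we raise the objective between gradient queries, as is done in one dimension in \cite{cbs,pb,vp}, and we choose new directions orthogonal to past queries, as in \cite{ny,cdhs}. What we add is a way to repeat this after each objective value is revealed.

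The factor $\lambda$ is a price of adaptivity in the sense of Carmon and Hinder \cite{ch}. Jiang et al.\ \cite{jmjt} determine this price for two classes of trust-region methods, without counting objective values separately. Divilkovskiy \cite{div} gives upper bounds for convex problems with known smoothness under a budget of objective values. We know of no earlier matching bounds for the trade-off studied here.

Section \ref{sec:problem} fixes the setting, and Section \ref{sec:lower} proves the lower bound. Section \ref{sec:alg} describes the method. Sections \ref{sec:global} and \ref{sec:rates} establish its convergence and complexity, and Section \ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

We consider $\min_{\theta\in\R^n}F(\theta)$ under two assumptions. Norms are Euclidean and logarithms are in base $2$.

\begin{assumption}\label{as:lb}
$F$ is bounded below.
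\end{assumption}
\begin{assumption}\label{as:c1}
$F$ is continuously differentiable.
\end{assumption}

A method receives a starting point $\theta_0$, a tolerance $\epsilon>0$, and guesses $L_0,\Delta_0>0$ with $L_0\Delta_0\ge\epsilon^2$. The guesses set the initial step length and travel distance, and need not be valid bounds.

\begin{definition}
A point $\theta$ is an \emph{$\epsilon$-solution} if $\norm{\dot F(\theta)}\le\epsilon$ and $F(\theta)\le F(\theta_0)$.
\end{definition}

Let $\cF(L,\Delta)$ be the class of functions on $\R^n$ with $L$-Lipschitz gradient and $F(\theta_0)-\inf F\le\Delta$. For $L\ge L_0$, $\Delta\ge\Delta_0$ and $\lambda\ge1$, we write $\kappa=L/L_0$, $D=\Delta/\Delta_0$, $K=L\Delta/\epsilon^2\ge\kappa D$, and
\begin{equation}\label{eq:Phi}
\Phi_\lambda(\kappa,D)=1+\frac{\log D}{\lambda}+\frac{\log\kappa}{\log\bigl(2\lambda+\log\kappa/\log(2D)\bigr)}.
\end{equation}

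\section{Lower Bounds on Objective Evaluations}\label{sec:lower}

\subsection{Mathematical Model for Efficient Methods}

Fix $n,\theta_0,\epsilon,L_0,\Delta_0$. A \emph{deterministic method} chooses its next action as a function of the answers received so far. It may request $\dot F$ at any point, request $F$ at any point, or stop and output any point.

\begin{definition}
A deterministic method is \emph{$\lambda$-efficient} if, for all $L\ge L_0$, $\Delta\ge\Delta_0$ and $F\in\cF(L,\Delta)$, it stops, makes at most $\lambda L\Delta/\epsilon^2$ gradient requests, and outputs an $\epsilon$-solution. It is \emph{weakly $\lambda$-efficient} if the output need only satisfy $\norm{\dot F}\le\epsilon$.
\end{definition}

Replacing $F$ by $x\mapsto F(\theta_0+tx)/(\epsilon t)$ with $t=384\epsilon/L_0$ leaves $\kappa$, $D$ and $K$ unchanged. In the proofs of this section we therefore take
\[
\theta_0=0,\qquad\epsilon=1,\qquad L_0=384,\qquad\Delta_0\ge1/L_0 .
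\]

\subsection{Objective Function Construction}

Our objective slopes down along one direction until the method requests its value. We then insert walls between the gradient requests, which take back the apparent decrease. A wall would normally have a stationary point at its foot. To prevent this, we open a slope in a new direction.

Let $I\subset[0,\infty)$ be a closed interval, $S\subset\R$ a finite set, and $h>0$. The points of $S$ cut $I$ into at most $|S|+1$ \emph{pieces}. Fill each piece from the left with as many consecutive intervals of length $h$ as fit, and call these \emph{cells}. Let $\tau(u)=\max\{0,1-|u|\}$. The functions $\phi,\chi,\eta:\R\to\R$ \emph{built from $(I,S,h)$} vanish at $0$ and have the following derivatives. On a cell $[c,c+h]$, with $u=(s-c)/h$,
\[
\phi'(s)=4\tau(4u-2),\qquad \chi'(s)=\frac8h\bigl(\tau(8u-1)-\tau(8u-7)\bigr).
\]
Off the cells, $\phi'=\chi'=0$. Finally, $\eta'(z)=4\tau(8z/h)$. These formulas give the following properties.
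\begin{itemize}
\item The wall $\phi$ is nonnegative and nondecreasing, and rises by $h$ across each cell. Its derivative is $(16/h)$-Lipschitz.
\item We have $0\le\chi\le1$, with $\chi=1$ wherever $\phi'\ne0$. Also, $|\chi'|\le8/h$, and $\chi'$ is $(64/h^2)$-Lipschitz.
\item We have $\phi'=\chi=\chi'=0$ on $S$ and outside $I$.
\item We have $|\eta|\le h/4$ and $0\le\eta'\le\eta'(0)=4$. The function $\eta'$ is $(32/h)$-Lipschitz and vanishes for $|z|\ge h/8$.
\end{itemize}
For $w>0$, define the ramp $r_w$ by $r_w(0)=0$ and
\[
r_w'(s)=-4\min\bigl\{1,\max\{0,2-s/w\}\bigr\}.
\]
Then $r_w'=-4$ on $(-\infty,w]$, $r'_w$ is $(4/w)$-Lipschitz, and $r_w(s)\ge\max\{-6w,-4|s|\}$. Set $r_\infty(s)=-4s$.

Now take $B>0$, widths $h_i>0$, and intervals $I_i=[c_i,w_i]\cap\R$ with
\begin{equation}\label{eq:compat}
0<c_i<w_i\le\infty,\qquad c_{i+1}\ge h_i/8 .
\end{equation}
Given finite sets $S_i$, build $\phi_i,\chi_i,\eta_i$ from $(I_i,S_i,h_i)$. Given orthonormal vectors $v_i$, write $z_i=v_i^\intercal\theta$ and define
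\begin{equation}\label{eq:Fj}
F_j(\theta)=\sum_{i=1}^{j}r_{w_i}(z_i)+\sum_{i=1}^{j-1}\Bigl[B\phi_i(z_i)+\bigl(1-\chi_i(z_i)\bigr)\eta_i(z_{i+1})\Bigr].
\end{equation}
Note that $F_j(0)=0$ and that $F_j$ does not depend on $S_j$.

\begin{lemma}\label{lem:cascade}
The function $F_j$ has the following properties.
\begin{enumerate}
\item $\dot F_j$ is Lipschitz with constant $\max_{i\le j}4/w_i+(16B+128)\max_{i<j}1/h_i$, where the second term is absent if $j=1$.
\item If $\norm{\dot F_j(\theta)}\le1$, then there is an $i\le j$ such that $z_i>w_i$ and $|z_l|<h_{l-1}/8$ for all $i<l\le j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The ramps and walls are separable, and contribute $\max4/w_i+16B\max1/h_i$ to the Lipschitz constant. Each partial derivative of $(1-\chi_i(s))\eta_i(z)$ is $(32/h_i)$-Lipschitz in each variable, so its gradient is $(64/h_i)$-Lipschitz. These terms involve disjoint pairs of coordinates for odd $i$, and likewise for even $i$. Together they contribute at most $128\max1/h_i$.

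For the second claim, we compute
\[
\frac{\partial F_j}{\partial z_i}=r'_{w_i}(z_i)+\Bigl[B\phi_i'(z_i)-\chi_i'(z_i)\eta_i(z_{i+1})\Bigr]+\bigl(1-\chi_{i-1}(z_{i-1})\bigr)\eta'_{i-1}(z_i),
\]
where the bracket is absent if $i=j$ and the last term is absent if $i=1$. Let $i\le j$ be the largest index such that $i=1$ or $|z_i|\ge h_{i-1}/8$. For this $i$, the last term vanishes. Suppose that $z_i\le w_i$. If $i=j$ or $\phi_i'(z_i)=0$, then $\partial F_j/\partial z_i\le-2$, because $|\chi_i'\eta_i|\le2$. Otherwise, $\chi_i(z_i)=1$ and $z_{i+1}<h_i/8\le c_{i+1}$, so $\partial F_j/\partial z_{i+1}=-4$. Both cases contradict $\norm{\dot F_j(\theta)}\le1$.
\end{proof}

We choose $S_j$ and $v_{j+1}$ in response to a given method, starting from any unit vector $v_1$. \emph{Transcript $j$} is the run of the method on $F_j$ until it stops or poses its $j$th objective request, whichever comes first. The answer to that request is not part of the transcript. Suppose transcript $j$ is finite and has $T_j$ gradient requests. Let $S_j$ be the set of their $z_j$-coordinates. Let $v_{j+1}$ be a unit vector orthogonal to $v_1,\dots,v_j$ and to every point requested or output in the transcript. Such a vector exists if
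\begin{equation}\label{eq:dim}
n>T_j+2j .
\end{equation}

\begin{lemma}\label{lem:consistent}
Transcript $j$ is an initial part of the run on $F_{j+1}$. Furthermore, take any finite initial part of transcript $j$, let $S$ be a finite set containing the $z_j$-coordinates of its gradient requests, and build $\phi$ from $(I_j,S,h)$ for any $h>0$. Then this part is also an initial part of the run on $F_j+B\phi(z_j)$.
\end{lemma}
\begin{proof}
We use induction on $j$. Every objective request that is answered in transcript $j$ was already posed in transcript $j-1$, so it has $z_j=0$. (For $j=1$ there are no such requests.) The second claim follows, since $\phi(0)=0$ and $\phi'=0$ on $S$. For the first claim,
\[
F_{j+1}-F_j=B\phi_j(z_j)+r_{w_{j+1}}(z_{j+1})+\bigl(1-\chi_j(z_j)\bigr)\eta_j(z_{j+1}).
\]
This vanishes at the answered objective requests, where $z_j=z_{j+1}=0$. At the gradient requests, $z_j\in S_j$ and $z_{j+1}=0$, so its gradient is $(-4+4)v_{j+1}=0$. Hence the method receives the same answers and takes the same actions.
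\end{proof}

\subsection{Lower Bound for Efficient Methods}

We first show that an unknown optimality gap forces objective requests, even if descent is not required. A method that goes without objective values must guard against walls of many widths at once, and its budget covers only $O(\lambda)$ widths.

\begin{proposition}\label{prop:gap}
Let $\lambda\ge1$ and $n\ge5\lambda K$. Every weakly $\lambda$-efficient method makes at least $q=\lfloor\log D/(3500\lambda)\rfloor$ objective requests on some $F\in\cF(L_0,\Delta)$.
\end{proposition}
\begin{proof}
Assume $q\ge1$. Take $B=8$, $I_i=[1,\infty)$ and $h_i=1$. Then \eqref{eq:compat} holds. By Lemma \ref{lem:cascade}, $\dot F_j$ is $256$-Lipschitz and $\norm{\dot F_j}>1$ everywhere.

\emph{Step 1: the depth of a walled slope.} Build $\phi$ from $([1,\infty),S,h)$ with $h\le1$, and let $g$ range over the lengths of the at most $|S|$ bounded pieces. We claim that
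\begin{equation}\label{eq:depth}
-4s+8\phi(s)\ge-8-4\sum_{g<h}g\qquad\text{for all }s\in\R.
\end{equation}
The left side is at least $-4$ for $s\le1$. Over the first $t$ units of a piece, it changes by at least $-4t+8h\lfloor t/h\rfloor$, which is nonnegative if $t\ge h$. Thus a completed piece lowers it only if $g<h$, and then by $4g$. The piece containing $s$ lowers it by at most $4h\le4$. This proves \eqref{eq:depth}.

\emph{Step 2: the length of a transcript.} Let $J=\lceil3456\lambda\rceil$ and $\Gamma_j=\Delta_0+8+\sum_{i<j}(9+4T_i)$. Take a finite initial part of transcript $j$ with $T$ gradient requests, and let $S$ be the set of their $z_j$-coordinates. For $l\ge0$, let $G_l=F_j+8\phi(z_j)$, with $\phi$ built from $([1,\infty),S,2^{-l})$. The gradient of $G_l$ has Lipschitz constant $256+128\cdot2^l\le2^lL_0$. Applying \eqref{eq:depth} in each coordinate, and using $|\eta_i|\le1/4$, gives
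\[
G_l\in\cF\Bigl(2^lL_0,\ \Gamma_j+4\sum_{g<2^{-l}}g\Bigr).
\]
By Lemma \ref{lem:consistent}, the method makes at least $T$ gradient requests on every $G_l$. Hence
\[
T\le384\lambda\Bigl(2^l\Gamma_j+4\sum_{g<2^{-l}}2^lg\Bigr).
\]
For each $g$, the sum of $2^lg$ over those $l$ with $2^lg<1$ is at most $2$. Summing over $l=0,\dots,J-1$ therefore yields $JT\le384\lambda(2^J\Gamma_j+8T)$. As $J\ge9\cdot384\lambda$, we obtain $T\le2^J\Gamma_j$.

It follows that transcript $j$ is finite, that $T_j\le2^J\Gamma_j$, and that $\Gamma_{j+1}\le2^{J+3}\Gamma_j$. Since $\Gamma_1\le2^{12}\Delta_0$ and $J+15\le3500\lambda$, we have $\Gamma_{j+1}\le2^{j(J+15)}\Delta_0\le\Delta$ for $j\le q$. In particular, $T_j\le K$ and $j\le K$, so \eqref{eq:dim} holds at each stage.

\emph{Step 3: the hard objective.} Suppose transcript $q$ ends with an output $\hat\theta$. Form $G_0$ using $S=S_q\cup\{v_q^\intercal\hat\theta\}$. This function is bounded below, has a Lipschitz gradient, and produces the same output. However, $\norm{\dot G_0(\hat\theta)}=\norm{\dot F_q(\hat\theta)}>1$, a contradiction. So transcript $q$ ends with a $q$th objective request. The method also makes this request on the function $G_0$ formed using $S=S_q$, which lies in $\cF(L_0,\Gamma_q+4T_q)\subset\cF(L_0,\Delta)$.
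\end{proof}

Next, we show that an unknown Lipschitz constant forces objective requests. Here the walls are high enough to lift all stationary points found so far above $F(\theta_0)$.

\begin{proposition}\label{prop:lip}
Let $\lambda\ge1$, $n\ge5\lambda K$ and $A=2\lambda+\log\kappa/\log(2D)$. Every $\lambda$-efficient method makes at least $q=\lfloor\log\kappa/(22\log A)\rfloor$ objective requests on some $F\in\cF(L,\Delta)$.
\end{proposition}
\begin{proof}
Assume $q\ge1$. Let $\Lambda=2^{19}\lambda A^2\le A^{22}$ and $B=112A$, and set
\[
L_j=\Lambda^jL_0,\quad \Gamma_j=\frac{\Delta_0}{2}\Bigl(1+\frac1A\Bigr)^j,\quad w_j=\frac{\Gamma_j}{14A},\quad h_j=\frac1{224\lambda AL_j},\quad I_j=\Bigl[\frac{w_j}2,w_j\Bigr].
\]
Then $w_j/h_j=16\lambda L_j\Gamma_j\ge8$, so \eqref{eq:compat} holds.

\emph{Step 1: the class of $F_j$.} By Lemma \ref{lem:cascade}, $\dot F_j$ has Lipschitz constant at most
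\[
112AL_0+1920A\cdot224\lambda AL_{j-1}\le L_j .
\]
Since $\sum_{i\le j}\Gamma_i\le(A+1)\Gamma_j\le2A\Gamma_j$, we have
\begin{equation}\label{eq:sumw}
7\sum_{i\le j}w_i\le\Gamma_j .
\end{equation}
Hence $F_j\ge-\sum_{i\le j}(6w_i+h_i/4)\ge-\Gamma_j$, and $F_j\in\cF(L_j,\Gamma_j)$. As $2\Gamma_j\ge\Delta_0$, efficiency gives $T_j\le2\lambda L_j\Gamma_j$.

For $j\le q$, we have $L_j\le A^{22q}L_0\le L$. We also have $\Gamma_j\le\Delta$, because
\[
q\log(1+1/A)\le2q/A\le\log\kappa/A\le\log(2D).
\]
So $F_q\in\cF(L,\Delta)$. Moreover, $T_j+2j\le4\lambda K$ for $j\le q$, so the construction can be carried out through $F_{q+1}$.

\emph{Step 2: the height of the walls.} For $i\le q$, we have $T_i+1\le4\lambda L_i\Gamma_i=w_i/(4h_i)$. The cells therefore cover at least $w_i/2-(T_i+1)h_i\ge w_i/4$ of $I_i$. It follows that $B\phi_i(s)\ge28Aw_i=2\Gamma_i$ for $s\ge w_i$.

\emph{Step 3: the location of the solutions.} Let $j\le q+1$, let $\norm{\dot F_j(\theta)}\le1$, and take $i$ from part 2 of Lemma \ref{lem:cascade}. If $i<j$, then Step 2 and \eqref{eq:sumw} give
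\[
F_j(\theta)\ge2\Gamma_i-6\sum_{l\le i}w_l-\sum_{i<l\le j}\frac{h_{l-1}}2-\sum_{l<j}\frac{h_l}4\ge\Gamma_i-\frac32h_1>0=F_j(0).
\]
Thus every $1$-solution of $F_j$ has $z_j>w_j$.

If transcript $q$ ended with an output, then by Lemma \ref{lem:consistent} the method would give the same output on $F_{q+1}$. That point has $z_{q+1}=0$, so it is not a $1$-solution of $F_{q+1}$. Hence the method makes a $q$th objective request on $F_q$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\lambda\ge1$, $L\ge L_0$, $\Delta\ge\Delta_0$ and $n\ge5\lambda L\Delta/\epsilon^2$. Every $\lambda$-efficient method makes at least $\Phi_\lambda(\kappa,D)/21000$ objective requests on some $F\in\cF(L,\Delta)$.
\end{theorem}
\begin{proof}
We first show that one request is needed. On $F=\frac{L_0}2z_1^2-\sqrt2z_1\in\cF(L_0,\Delta_0)$, the output has a coordinate $\hat z_1>0$. Suppose no objective value is requested. Let $S$ be the set of $z_1$-coordinates of the gradient requests, and build $\phi$ from $([0,\hat z_1],S,h)$ with $h$ small enough that a cell exists. The run on $F+B\phi(z_1)$ is the same, and for large $B$ its output has positive objective value. This is a contradiction.

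The theorem now follows from Propositions \ref{prop:gap} and \ref{prop:lip}, since $\max\{1,\lfloor x\rfloor,\lfloor y\rfloor\}\ge(1+x+y)/6$ for $x,y\ge0$.
\end{proof}

\section{Algorithm Design}\label{sec:alg}

Algorithm \ref{alg:inner} finds an $\epsilon$-solution, and Algorithm \ref{alg:outer} calls it with decreasing tolerances. A parameter $m=2^b$, where $b\ge0$ is an integer, controls how many extra gradients are spent to save objective values. The design has three components: a descent test based on path length, a window of step lengths with two triggering events, and a probe after each failed test.

\begin{algorithm}[!ht]
\caption{\textsc{Solve}$(\theta_0,\epsilon)$}\label{alg:inner}
\begin{algorithmic}[1]
\Require $m=2^b$, and $L_0,\Delta_0>0$ with $L_0\Delta_0\ge\epsilon^2$
\State \textbf{if} $\norm{\dot F(\theta_0)}\le\epsilon$ \textbf{then return} $\theta_0$
\State Evaluate $F(\theta_0)$; \ $R_0\gets2\Delta_0/\epsilon$; \ $R\gets2^mR_0$; \ $a\gets0$; \ $p\gets1$; \ $(\xi,\sigma)\gets(\theta_0,0)$
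\State Let $P_i\gets(\theta_0,0)$ be a path of level $i$, for each $i\ge0$ \Comment{Created when first used}
\Loop \Comment{One round}
\State Advance $P_{a+b}$ by $m$ steps, and each of $P_{a+b+1},\dots,P_{a+b+2m}$ by one step
\If{one of these paths has arrived}
\State $i\gets$ the largest level among those that have arrived
\ElsIf{$P_{a+b+m}$ has length at least $R$}
\State $i\gets a+b+m$
\Else
\State \textbf{continue} with the next round
\EndIf
\If{$P_i$ satisfies \eqref{eq:test}} \Comment{Window test: one objective value}
\State \textbf{if} $P_i$ has arrived \textbf{then return} its position \textbf{else} $R\gets2^mR$
\Else
\State $a\gets i+1$; \ $\beta\gets\lfloor\log(a/p)\rfloor$
\State Advance a new path $P\gets(\xi,\sigma)$ of level $a+\beta$ by $\lceil(R_0+\sigma)/\alpha_a\rceil$ steps
\If{$P$ satisfies \eqref{eq:test}} \Comment{Probe test: one objective value}
\State \textbf{if} $P$ has arrived \textbf{then return} its position \textbf{else} $(\xi,\sigma)\gets P$, $p\gets p+1$
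\Else
\State $a\gets a+\beta+1$
\EndIf
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
\caption{Outer loop}\label{alg:outer}
\begin{algorithmic}[1]
\Require $\theta_0$, $m=2^b$, and $L_0,\Delta_0>0$ with $L_0\Delta_0\ge\norm{\dot F(\theta_0)}^2/4$
\For{$k=0,1,2,\dots$}
\State \textbf{if} $\dot F(\theta_k)=0$ \textbf{then return} $\theta_k$
\State $\epsilon_k\gets\norm{\dot F(\theta_k)}/2$; \ $\theta_{k+1}\gets\textsc{Solve}(\theta_k,\epsilon_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{A Path-length Descent Test}

A \emph{path} is a pair $(\psi,s)$, consisting of a position and the length travelled from $\theta_0$. A \emph{step} of a path of \emph{level} $i\ge0$ is the update
\[
\psi\gets\psi-\alpha_i\frac{\dot F(\psi)}{\norm{\dot F(\psi)}},\qquad s\gets s+\alpha_i,\qquad\text{where }\alpha_i=\frac{\epsilon}{2^iL_0},
\]
followed by one gradient evaluation at the new position. A path has \emph{arrived} if $\norm{\dot F(\psi)}\le\epsilon$, and it then takes no further steps. A path \emph{passes} if
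\begin{equation}\label{eq:test}
F(\psi)\le F(\theta_0)-\epsilon s/2 .
\end{equation}
The test in \cite{vp} requires only the decrease predicted for the first step. By contrast, \eqref{eq:test} accounts for all steps, however many there are.

\subsection{Triggering Events on a Window of Step Lengths}

The counter $a$ is one more than the largest level that has failed a test, and is $0$ before any failure. Each round advances the paths in the \emph{window} of levels $a+b,\dots,a+b+2m$. The objective is evaluated when a path arrives or when the middle path reaches length $R$. A failure raises $a$ by at least $b+1=\log(2m)$, and a pass that does not end the run multiplies $R$ by $2^m$. These two rates account for the denominators $\log\lambda$ and $\lambda$ in \eqref{eq:Phi}.

\subsection{Probing after a Failed Test}

After a failed window test, a \emph{probe} extends a stored path $(\xi,\sigma)$ using a much shorter step. If the probe fails, many levels are discarded at once. If it passes, it uses up part of the optimality gap, which can happen only a limited number of times. This accounts for the term $\log\kappa/\log(2D)$ in \eqref{eq:Phi}. At the start of the $t$th probe we have $p\le t\le a$, so $\beta\ge0$.

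\section{Global Convergence Analysis}\label{sec:global}

The analysis has two steps.
\begin{enumerate}
\item \emph{Safe levels.} All sufficiently short steps preserve \eqref{eq:test}, even if the level sets of $F$ are unbounded.
\item \emph{Termination and convergence.} Every call of \textsc{Solve} ends within an explicit number of steps, which yields convergence of the outer loop.
\end{enumerate}

\subsection{Safe Levels}

Consider the set, familiar from Ekeland's variational principle \cite{ekeland},
\[
\cR(\theta_0,\epsilon)=\bigl\{\theta:F(\theta)+\tfrac\epsilon2\norm{\theta-\theta_0}\le F(\theta_0)\bigr\}.
\]
It is closed and lies within distance $2(F(\theta_0)-\inf F)/\epsilon$ of $\theta_0$, so it is compact.

\begin{definition}
A number $L\ge L_0$ is \emph{admissible} for $(\theta_0,\epsilon)$ if
\[
F\bigl(\theta-\alpha\dot F(\theta)/\norm{\dot F(\theta)}\bigr)\le F(\theta)-\epsilon\alpha/2
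\]
whenever $\theta\in\cR(\theta_0,\epsilon)$, $\norm{\dot F(\theta)}>\epsilon$ and $0<\alpha\le\epsilon/L$.
\end{definition}

\begin{lemma}\label{lem:admissible}
Under Assumptions \ref{as:lb} and \ref{as:c1}, an admissible $L$ exists. Moreover, let $C$ be the compact set of points within distance $\epsilon/L_0$ of $\cR(\theta_0,\epsilon)$. If $L\ge L_0$ and $\dot F$ is $L$-Lipschitz on $C$, then $L$ is admissible.
\end{lemma}
\begin{proof}
Let $\theta$ and $\alpha$ be as in the definition, and let $e=\dot F(\theta)/\norm{\dot F(\theta)}$. The step stays in $C$, and
\[
F(\theta-\alpha e)\le F(\theta)-\epsilon\alpha+\int_0^\alpha\norm{\dot F(\theta-te)-\dot F(\theta)}\,dt .
\]
By uniform continuity of $\dot F$ on $C$, the integrand is at most $\epsilon/2$ once $L$ is large enough. In the Lipschitz case, the integral is at most $L\alpha^2/2\le\epsilon\alpha/2$.
\end{proof}

Fix an admissible $L$ and any $\Delta\ge\max\{\Delta_0,F(\theta_0)-\inf F\}$. Set
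\[
\iota=\lceil\log\kappa\rceil,\qquad\bar s=2\Delta/\epsilon=DR_0,\qquad M=\bar s/\alpha_\iota .
\]
Then $2\le R_0/\alpha_0\le M\le4K$.

\begin{lemma}\label{lem:invariants}
Throughout Algorithm \ref{alg:inner}, every path of level at least $\iota$ satisfies \eqref{eq:test}, and every path that satisfies \eqref{eq:test} has length at most $\bar s$. Consequently, $a\le\iota$, $\sigma\le\bar s$ and $R\le2^m\bar s$, and $R$ is enlarged at most $(\log D)/m$ times.
\end{lemma}
\begin{proof}
Every path has $\norm{\psi-\theta_0}\le s$. So \eqref{eq:test} implies that $\psi\in\cR(\theta_0,\epsilon)$ and $s\le\bar s$. Every path starts from a pair that satisfies \eqref{eq:test}. For $i\ge\iota$ we have $\alpha_i\le\epsilon/L$, so by admissibility each step preserves \eqref{eq:test}. Only levels below $\iota$ can therefore fail, which gives $a\le\iota$. Finally, the $t$th enlargement of $R$ requires a passing path of length at least $2^{mt}R_0$. Hence $2^{mt}R_0\le\bar s$, which gives both claims about $R$.
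\end{proof}

\subsection{Termination and Convergence}

\begin{lemma}\label{lem:gradients}
Under Assumptions \ref{as:lb} and \ref{as:c1}, Algorithm \ref{alg:inner} stops after at most $80mK$ gradient evaluations. Its output is an $\epsilon$-solution and lies in $\cR(\theta_0,\epsilon)$.
\end{lemma}
\begin{proof}
An output is the position of a path that has arrived and passed, which proves the second claim. When paths in the window arrive, the one of largest level is tested. Then either the run ends or all of them leave the window permanently. Hence no path in the window has arrived at the start of a round. We count three kinds of rounds, according to the value of $a$ at the start of the round.
\begin{enumerate}
\item \emph{Rounds with $a+b+2m<\iota$.} The middle path takes one step per round, and every test changes $(a,R)$ or ends the run. So a given pair $(a,R)$ lasts at most $\lceil x\rceil\le2x$ rounds, where $x=R/\alpha_{a+b+m}\ge2$. Each change of $(a,R)$ at least doubles $x$. In these rounds, Lemma \ref{lem:invariants} gives $x\le2^m\bar s/\alpha_{\iota-m-1}=M/2$. There are therefore at most $2M$ of them.
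\item \emph{Rounds with $a+b<\iota\le a+b+2m$.} The path $P_\iota$ takes a step in each such round, and its length never exceeds $\bar s$. There are at most $M$ of them.
\item \emph{Rounds with $a+b\ge\iota$.} No path in the window can fail, so $a$ never changes again. Each such round, except possibly the last, lengthens $P_{a+b}$ by $m\alpha_{a+b}=\alpha_a\ge\alpha_\iota$. There are at most $M+1$ of them.
\end{enumerate}
A round costs at most $3m$ gradients. A probe costs at most $\lceil2\bar s/\alpha_a\rceil\le3M2^{a-\iota}$ gradients, and different probes start with different values of $a\le\iota$. The total is at most
\[
1+3m(4M+1)+6M\le20mM\le80mK .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:global}
Suppose Assumptions \ref{as:lb} and \ref{as:c1} hold. Then every call made by Algorithm \ref{alg:outer} terminates, and
\begin{equation}\label{eq:strong}
F(\theta_k)-F(\theta_{k+1})\ge\tfrac14\norm{\dot F(\theta_k)}\,\norm{\theta_{k+1}-\theta_k}>0 .
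\end{equation}
Moreover, one of the following occurs.
\begin{enumerate}
\item The algorithm stops at a point $\theta_k$ with $\dot F(\theta_k)=0$ and $F(\theta_k)\le F(\theta_0)$.
\item The sequence $\{\theta_k\}$ is infinite and $\lim_{k\to\infty}\norm{\dot F(\theta_k)}=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Inductively, $\epsilon_k^2\le\epsilon_0^2\le L_0\Delta_0$. Apply Lemmas \ref{lem:admissible} and \ref{lem:gradients} to $(\theta_k,\epsilon_k)$. The call terminates with $\theta_{k+1}\in\cR(\theta_k,\epsilon_k)$ and $\norm{\dot F(\theta_{k+1})}\le\norm{\dot F(\theta_k)}/2$. The first property gives the first inequality in \eqref{eq:strong}. The second gives $\theta_{k+1}\ne\theta_k$ and the limit.
\end{proof}

An outer iterate is recorded only after the gradient norm has halved. The substance of Theorem \ref{thm:global} is that this always happens, together with descent. Section \ref{sec:rates} bounds the cost.

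\begin{remark}
A weaker conclusion can be extracted for the method of \cite{vp} itself. In the notation of that paper, each of its at most $100$ inner steps has length at most $\sqrt{20}\,\delta_k\overline\alpha\norm{\dot F(\theta_k)}$. Its accepted iterates therefore satisfy \eqref{eq:strong} with a smaller constant. If their gradient norms were bounded away from zero, the iterates would have finite total length and be bounded, contradicting \cite[Corollary 2 and Theorem 2]{vp}. Thus $\liminf_k\norm{\dot F(\theta_k)}=0$. This argument gives neither the full limit nor fewer objective evaluations.
\end{remark}

\section{Gradient and Objective Evaluation Complexity}\label{sec:rates}

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{as:lb} and \ref{as:c1} hold. Let $L$ be admissible for $(\theta_0,\epsilon)$, and let $\Delta\ge\max\{\Delta_0,F(\theta_0)-\inf F\}$. Then Algorithm \ref{alg:inner} returns an $\epsilon$-solution using at most
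\[
80m\,\frac{L\Delta}{\epsilon^2}\ \text{ gradient evaluations}\qquad\text{and}\qquad114\,\Phi_m(\kappa,D)\ \text{ objective evaluations.}
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:gradients}, only the objective count remains. Let $N$ be the number of failed window tests, which equals the number of probes. A passed window test enlarges $R$ or ends the run. By Lemma \ref{lem:invariants}, the number of objective evaluations, including $F(\theta_0)$, is at most
\begin{equation}\label{eq:count}
2+(\log D)/m+2N .
\end{equation}
Each failed window test raises $a$ by at least $b+1$, and $a\le\iota$. Hence
\begin{equation}\label{eq:N1}
N\le\iota/\log(2m).
\end{equation}
Let $d=\log(2D)\ge1$ and $u=\iota/d$. When $u>1$, we obtain a second bound by splitting the probes into three groups.
\begin{enumerate}
\item \emph{Probes that pass.} Let $\nu$ be the number of probes that pass without arriving. The $p$th of these takes all of its steps, so it multiplies $R_0+\sigma$ by at least
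\[
1+2^{-\beta}\ge1+p/a\ge1+p/\iota\ge2^{p/\iota},
\]
where we used $p\le a\le\iota$. Since $R_0+\sigma\le2DR_0$, we get $\nu(\nu+1)/2\le\iota d$. Therefore $\nu+1\le3\sqrt{\iota d}=3\iota u^{-1/2}$. So at most $3\iota u^{-1/2}$ probes pass, and $p\le3\iota u^{-1/2}$ throughout the run.
\item \emph{Probes that fail and start with $a\le3\iota u^{-1/4}$.} Their starting values of $a$ are distinct positive integers, so there are at most $3\iota u^{-1/4}$ of them.
\item \emph{Probes that fail and start with $a>3\iota u^{-1/4}$.} Each raises $a$ by $\beta+1>\log(a/p)>\frac14\log u$, so there are at most $4\iota/\log u$ of them.
\end{enumerate}
Since $\log u\le4u^{1/4}$, these counts add up to $N\le28\iota/\log u$. Together with \eqref{eq:N1}, this gives, for every $u\ge0$,
\[
N\le\frac{28\iota}{\log\max\{2m,u\}}\le\frac{56\iota}{\log(2m+u)}\le56+\frac{56\log\kappa}{\log(2m+\log\kappa/d)} .
\]
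The last step uses $\log\kappa\le\iota\le1+\log\kappa$. Substituting in \eqref{eq:count} completes the proof.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $\lambda\ge80$, $L\ge L_0$, $\Delta\ge\Delta_0$ and $n\ge5\lambda L\Delta/\epsilon^2$. Among $\lambda$-efficient methods, the least possible worst-case number of objective evaluations on $\cF(L,\Delta)$ is $\Theta(\Phi_\lambda(\kappa,D))$, with absolute constants. Algorithm \ref{alg:inner} attains this order without knowing $L$ or $\Delta$.
\end{corollary}
\begin{proof}
The lower bound is Theorem \ref{thm:lower}. For the upper bound, let $m$ be the largest power of two with $80m\le\lambda$. By Lemma \ref{lem:admissible} and Theorem \ref{thm:upper}, Algorithm \ref{alg:inner} is $\lambda$-efficient and uses at most $114\Phi_m$ objective values. Since $\lambda<160m$, we have $\log(2\lambda+x)\le9\log(2m+x)$ for $x\ge0$. Hence $\Phi_m\le160\Phi_\lambda$.
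\end{proof}

Two regimes help to interpret this result. If $\kappa\le D$, the optimal count has order
\[
1+\frac{\log D}\lambda+\frac{\log\kappa}{\log\lambda}.
\]
Extra gradients are thus exponentially more effective against an unknown gap than against an unknown Lipschitz constant. If instead $\lambda$ and $D$ are fixed and $\kappa\to\infty$, the optimal count has order $\log\kappa/\log\log\kappa$. This is fewer than the $\log\kappa$ tests that repeated halving of the step can require.

Finally, we bound the cost of the outer loop, which is not given a target tolerance. The assumptions are exactly those of \cite[Theorem 2]{vp}, and no level set needs to be bounded.

\begin{corollary}\label{cor:outer}
Suppose $F$ is bounded below and $\dot F$ is locally Lipschitz. Let $0<\epsilon<\norm{\dot F(\theta_0)}$ and $\Delta=\max\{\Delta_0,F(\theta_0)-\inf F\}$. Let $L\ge L_0$ be a Lipschitz constant of $\dot F$ on the compact set of points within distance $\epsilon_0/L_0$ of $\cR(\theta_0,\epsilon/2)$. Then Algorithm \ref{alg:outer} produces an $\epsilon$-solution within $427mL\Delta/\epsilon^2$ gradient evaluations and
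\[
114\,\Phi_m(\kappa,D)\,\bigl\lceil\log(\norm{\dot F(\theta_0)}/\epsilon)\bigr\rceil
\]
objective evaluations. All later outer iterates are also $\epsilon$-solutions.
\end{corollary}
\begin{proof}
Each call lowers the objective and at least halves the gradient norm, which proves the last claim. It also shows that at most $\lceil\log(\norm{\dot F(\theta_0)}/\epsilon)\rceil$ calls start with $\norm{\dot F(\theta_k)}>\epsilon$. For these calls, $\epsilon/2<\epsilon_k\le\epsilon_0$ and $\sum_k\epsilon_k^{-2}\le\frac{16}3\epsilon^{-2}$. By induction and the triangle inequality, $\theta_{k+1}\in\cR(\theta_k,\epsilon_k)\subset\cR(\theta_0,\epsilon/2)$. So $L$ is admissible for each of these calls by Lemma \ref{lem:admissible}. Summing the bounds of Theorem \ref{thm:upper} gives the result.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We gave an event-driven gradient method that guarantees descent and vanishing gradients on every continuously differentiable objective that is bounded below. For a given tolerance and any gradient budget $\lambda L\Delta/\epsilon^2$ with $\lambda\ge80$, its number of objective evaluations is optimal among deterministic methods, up to an absolute constant.

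These are worst-case results. We have not optimized the constants or tested the method numerically. The lower bound uses both determinism and high dimension, and we have not determined the trade-off for randomized methods or in fixed dimension.

\end{document}
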